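# The Price of Choosing a Shortcut Tolerance

Claude

*Autonomous unpublished manuscript*

*Matching time bounds, under SETH, for the size–error curve of a chain*

## 1. One chain, every storage budget

Suppose each routing query raises all edge costs below a floor $k$ up to $k$. Landers [1] summarizes a chain of edges by sorting its costs, cutting the sorted list into consecutive groups, and storing each group's size and mean. A greedy scan finds the smallest such summary for a given tolerance. To choose that tolerance, or to divide storage among shortcuts, we want the best error at every summary size.

Assuming the Strong Exponential Time Hypothesis (SETH), we determine the exponent of this task. For a chain of $h$ edges, one exact value takes nearly linear time, while all values together take time $h^{3/2\pm o(1)}$. The same exponent governs the division of storage between just two shortcuts. It also governs the classical $r$-center problem on a line, solved for every $r$. The lower bounds are the new part.

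Formally, let the sorted costs be integers $0\le w_1\le\dots\le w_h\le W$. The *cuts* are $0,\dots,h$. The group $(i,j]$ consists of $w_{i+1},\dots,w_j$. If its mean is $\mu$, put

$$A(i,j)=\frac12\sum_{i<v\le j}|w_v-\mu|,\qquad R(i,j)=w_j-w_{i+1}.$$

By [1, Theorem 1], a summary's largest error over all floors equals the largest value of $A$ among its groups. We treat both measures together, writing $D$ for either. The *size–error curve* is

$$\varepsilon(r)=\min_{\substack{\text{partitions into at most}\\ r\text{ consecutive groups}}}\ \max_{\text{groups }(i,j]}D(i,j).$$

For $D=R$, this is twice the optimal $r$-center radius. For $D=A$ and costs $(1,3,6,10)$, the curve is $6,2,1,0$.

**Greedy runs.** Both measures are *monotone*: enlarging a group cannot reduce its error. For $A$, this is shown in the proof of [1, Theorem 2]. Given a tolerance $\rho\ge0$, let

$$\operatorname{next}(i)=\max\{j:D(i,j)\le\rho\}.$$

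This function is nondecreasing. Applying it once is a *step*, and iterating it gives a *run*. By induction, $u$ steps reach at least as far as any $u$ groups of error at most $\rho$. If the run from cut $0$ needs $N(\rho)$ steps to reach $h$, then

$$\varepsilon(r)\le\rho\iff N(\rho)\le r. \tag{1}$$

The notation $\widetilde O$ hides powers of $\log(hW)$. SETH [2] states that for every $\gamma>0$ there is a $\kappa$ such that $\kappa$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$.

## 2. How long does the curve take?

**Theorem 1 (Time for the size–error curve).** *Let $D$ be $A$ or $R$.*

*(a) For $t\le h$, the exact values $\varepsilon(1),\dots,\varepsilon(t)$ can be computed deterministically in time*

$$\widetilde O\big(h+\min\{t^2,\ h\sqrt t\}\big).$$

*(b) Assume SETH. Fix $1/2<\alpha\le1$ and $\delta>0$, and put $\omega=\min\{2\alpha,1+\alpha/2\}$. No algorithm computes these values for $t=\lfloor h^\alpha\rfloor$ in time $\widetilde O(h^{\omega-\delta})$.*

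*(c) Suppose instead that an arbitrary monotone group error is supplied by an oracle. For every $\delta>0$ and infinitely many $h$, computing the whole curve requires $\Omega(h^{3/2-\delta})$ oracle calls. This needs no hypothesis, and it holds for randomized algorithms that succeed with probability $2/3$.*

> The first $\sqrt h$ values cost about as much as reading the chain. Beyond that, SETH forces the time to grow, reaching $h^{3/2}$ for the whole curve.

**Proof of (a).** Prefix sums and binary search evaluate $D$, and hence a step, in time $\widetilde O(1)$. Suppose we have $t$ tolerances and want $\min\{N(\rho),t+1\}$ for each. Taking the steps directly costs $\widetilde O(t^2)$.

Alternatively, divide the cuts into blocks of length $b=\lceil\sqrt t\rceil$. Maintain a forest with a link from $i$ to $\operatorname{next}(i)$ whenever both lie in one block. As $\rho$ increases, a link changes only when $\rho$ reaches one of the at most $hb$ values $D(i,j)$ with $j-i\le b$. Sort these values together with the tolerances and sweep through them.

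Dynamic trees [3] change a link, or report a cut's root and depth, in amortized time $O(\log h)$. A run therefore crosses a block with one tree query and one direct step. The total time is $\widetilde O(hb+th/b)=\widetilde O(h\sqrt t)$.

Now use (1) to run binary searches for all $r\le t$ together, applying the faster method in each round. After $O(\log(hW))$ rounds, each $\varepsilon(r)$ lies in a known interval shorter than $1/h^2$. It is the only fraction there with denominator at most $h$, and continued fractions recover it. □

**Plan for the lower bounds.** For the whole curve, about $h$ runs will each take about $\sqrt h$ steps through one stretch of the chain, testing assignments as they go. A successful test gains one cut.

The obstacle is that gaining one cut rarely saves a group, so the curve usually does not record it. We must place every run where that single cut decides its number of groups. Section 4 does this for all the runs at once.

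## 3. What moves a greedy run?

The *gap* at cut $v$ is $g_v=w_{v+1}-w_v$. We specify chains by their gaps, starting from $w_1=0$. For a group of size $s=j-i$,

$$R=\sum_{u=1}^{s-1}g_{i+u},\qquad A=\max_{0\le c\le s}A_c,\qquad A_c=\sum_{u=1}^{s-1}\Big(\min(c,u)-\frac{cu}{s}\Big)g_{i+u}. \tag{2}$$

Indeed, $A_c=\sum_{u\le c}(\mu-w_{i+u})$, which is largest when it includes exactly the entries below the mean.

Thus $D$ is a nondecreasing, positively homogeneous function of the gaps. It is unchanged when their order is reversed. If all gaps are multiples of $U$, it is a multiple of $U/s$. If all gaps equal $g$, it is $a(s)g$, where

$$a(s)=s-1\ \text{ for }R,\qquad a(s)=\tfrac12\lfloor s^2/4\rfloor\ \text{ for }A.$$

Put $p=1$ for $R$ and $p=2$ for $A$. Then $a(s)$ is a constant times $s^p(1+O(1/s))$, and it is an integer for odd $s$. Also

$$a(s+1)\ge a(s)+\tfrac12,\qquad a(s+1)\ge(1+1/s)\,a(s). \tag{3}$$

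**Lemma 2 (Sensitivity of a step).**

*(a) Suppose all gaps on a stretch are $\Theta(g)$, and $\rho=\Theta(g\sigma^p)$ with $\sigma$ large. Steps within that stretch have length $\Theta(\sigma)$ and satisfy $\operatorname{next}(i+1)-\operatorname{next}(i)=O(1)$.*

*(b) Suppose $g_v=\Gamma v^{-p}+O(\Gamma v^{-3})$ and $\rho=\Theta(\Gamma)$. Then $\operatorname{next}(i)=\lambda i+O(1)$ for large $i$. Here $\lambda$ depends only on $\rho/\Gamma$ and lies between two constants greater than one.*

**Proof.** (a) Comparison with equal gaps gives the step length. We claim that adding an entry at either end of a group of size $s=\Theta(\sigma)$ increases its error by $\Theta(\rho/\sigma)$. This is immediate for $R$. For $A$, appending an entry increases $A_c$ by

$$\sum_{u=1}^{s}\frac{cu}{s(s+1)}\,g_{i+u}=\Theta(cg).$$

A maximizing $c$ is $\Theta(s)$, because $A_c=O(csg)$ and $A=\Theta(s^2g)$. Reversal handles the other end, so the claim holds. Dropping the first entry of a group therefore makes room for only $O(1)$ more entries.

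(b) Suppose $x=j/i$ lies in a fixed compact subset of $(1,\infty)$. The sums in (2) are Riemann sums, with mesh $1/i$, of uniformly Lipschitz functions. Integrating gives $D(i,j)=\Gamma(\varphi(x)+O(1/i))$, where

$$\varphi(x)=\ln x\ \text{ for }R,\qquad \varphi(x)=\max_{1\le z\le x}\Big(\ln z-\frac{z-1}{x-1}\ln x\Big)\ \text{ for }A.$$

In both cases $\varphi$ is locally Lipschitz, tends to zero at $1$, and tends to infinity with $x$. Choose $\lambda$ with $\varphi(\lambda)=\rho/\Gamma$. Then $D(i,\lfloor\lambda i\rfloor)=\rho+O(\rho/i)$. By the claim in (a), each entry added or removed changes this by $\Theta(\rho/i)$. □

**Delaying a run by one cut.** To *pinch* cut $v$ with strength $\eta$, add $\eta$ to $w_v$ and subtract $\eta$ from $w_{v+1}$.

For example, take costs $(0,10,20,30,40,50)$, with $D=A$ and $\rho=10$. The first step covers three entries. Pinching cut three with strength three gives $(0,10,23,27,40,50)$. The first three entries now have error twelve, so the step covers only two.

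**Lemma 3 (Pinch rule).** *In a stretch of equal gaps $g$, pinch some pairwise nonadjacent cuts with strength $\eta\le g/2$. The error of each group in the stretch changes by at most $2\eta$. Suppose also that $m\ge3$ is odd and*

$$a(m)g\le\rho<a(m)g+\eta/3,\qquad \rho+2\eta<a(m+1)g. \tag{4}$$

*Then steps within the stretch obey two rules:*

- *If $i$ and $i+m$ are unpinched, then $\operatorname{next}(i)=i+m$.*
- *If $i$ and $i+1$ are unpinched and $i+m$ is pinched, then $\operatorname{next}(i)=i+m-1$.*

**Proof.** The costs stay sorted, and each moves by at most $\eta$. A pinch at $v$ raises the prefix sum $S_v$ by $\eta$ and changes no other prefix sum. Since

$$A_c=(1-c/s)S_i+(c/s)S_j-S_{i+c},$$

both measures change by at most $2\eta$. By (4), groups of size $m+1$ remain too expensive.

Neither measure increases when both end cuts are unpinched. This gives the first rule. It also shows that $(i,i+m-1]$ is allowed in the second.

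In the second case, $R(i,i+m)$ increases by $\eta$. For $A$, both values $c=(m\pm1)/2$ were maximizers before pinching. At least one has $i+c$ unpinched, and its $A_c$ increases by $\eta c/m\ge\eta/3$. Either way the error exceeds $\rho$. □

## 4. Steer every run at once

Fix an integer $\ell\ge1$, on which constants may depend. Let $B$ be a sufficiently large power of two, let $M\ge B^2$ be odd, and put

$$Y=B^\ell,\qquad \sigma_d=MY/B^d\quad(0\le d\le\ell).$$

A *probe* is a pair of integers $q=(x,y)$ with $0\le x<Y$ and $y$ odd in $[Y,3Y)$. There are $Y^2$ probes. The *stride* of $q$ is the odd number

$$s_q=My+4\in[\sigma_0,3\sigma_0].$$

Give each probe a target residue modulo $s_q$. Call the targets *spread* if distinct probes $(x,y)$ and $(x',y)$ have targets at cyclic distance at least $MB^d/2$ whenever $x\equiv x'\pmod{B^d}$.

Targets of the form $\pm Mx+c_y+O(1)$, with a fixed sign and arbitrary offsets $c_y$, are spread. This follows from $B^d\le|x-x'|\le Y-B^d$ and $s_q\ge MY$.

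We build a chain called a *ramp*. Its length $n=\Theta(M^2Y^2)$ depends only on the parameters above. Write the base-$B$ digits of $x$ as $x_1,\dots,x_\ell$, least significant first. Set

$$J=n^{10},\qquad U_d=J^{4(\ell-d)},\qquad g_*=J^4U_0,$$

$$\tau_q=g_*+yJ^2U_0+\sum_{d=1}^{\ell}x_dJ^2U_d,\qquad \rho_q=a(s_q)\,\tau_q.$$

The *run of $q$* starts at cut $0$ and uses tolerance $\rho_q$.

**Theorem 4 (Simultaneous steering).** *For any spread targets, there is a ramp of $n$ integer costs of size $n^{O(1)}$ whose last $10\sigma_0$ gaps equal $g_*$. The run of every probe $q$ crosses these last gaps in steps of length $s_q$, on cuts congruent to its target. The ramp, and the number of steps each run takes to reach these gaps, can be computed in time $\widetilde O(n)$.*

> One chain can send $Y^2$ greedy runs to prescribed spread positions, using only $O(M^2)$ entries per run.

**Proof.** A *family* of depth $d$ consists of the probes sharing $y$ and $x\bmod B^d$. There are $YB^d$ such families, and those of depth $\ell$ are single probes.

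For a family $F$ of depth $d$ and stride $s$, let $\tau_F$ and $\rho_F$ be the values for its member with $x<B^d$. Choose an odd integer $m_F$ within one of $s/B^d$. Let $g_F$ be $\rho_F/a(m_F)$, rounded down to a multiple of $U_d$. Finally, put $\Gamma=g_*\sigma_0^p$, so that every $\rho_q$ is $\Theta(\Gamma)$.

*Construction: the ramp before pinching*

```
01 For d = l, l-1, ..., 0, perform 02 and 03.
02 For each depth-d family F, in nonincreasing order of g_F,
   write 50*M*sigma_d copies of the gap g_F.
03 If d > 0, write the gaps Gamma/v^p for sigma_d < v <= sigma_(d-1),
   each rounded down to a multiple of U_0.
04 Finish with 10*sigma_0 copies of the gap g_*.
```

The copies of $g_F$ form the *zone* of $F$. The zones of depth $d$ form *level $d$*, which has $50M^2Y^2$ gaps. Each stretch written in line 03 is a *funnel*, and Lemma 2(b) applies to it in the coordinate $v$.

We will pinch level $d$ with strength $\eta_d=JU_d$, always at least $5\sigma_d$ cuts from the ends of a zone.

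**Steps within a level.** Let $F$ be the depth-$d$ family of $q$. Before pinching, every gap of level $d$ equals $(1+O(1/\sigma_d))\,\Gamma/\sigma_d^p$. The same estimate holds for $\rho_q/a(m_F)$.

By (3), steps of $q$ inside the level therefore have length $m_F+O(1)$. Their length is nondecreasing in the starting cut, because the gaps are nonincreasing. In particular, no step contains $4\sigma_d$ gaps of the level.

**A run feels only the pinches in its own zones.** For $q\in F$ at depth $d$, the definitions give

$$0\le\rho_q-\rho_F<U_d/n. \tag{5}$$

Hence $0\le\rho_q-a(m_F)g_F\le n^2U_d<\eta_d/3$. Together with (3), this shows that (4) holds in the zone of $F$, with $m=m_F$.

Now let $q'$ belong to a different family $F'$ of depth $d$, with stride $s'$. For any group size $m\le n$,

$$2a(m_F)\big(a(m)g_F-\rho_{q'}\big)=c\,\tau_F-c'\tau_{F'}+O(n^4U_d).$$

Here $c=2a(m)a(s)$ and $c'=2a(m_F)a(s')\ge1$ are integers of size at most $n^4$.

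If $c\ne c'$, the term $(c-c')g_*$ dominates the right side. If $c=c'$, use the fact that $\tau_F$ and $\tau_{F'}$ are distinct multiples of $J^2U_d$. In both cases,

$$|a(m)g_F-\rho_{q'}|>2\eta_d. \tag{6}$$

A step is determined by its group and by that group extended by one entry. If either contains an entry moved by a pinch, both lie inside that pinch's zone. Lemma 3 and (6) show that pinches in the zone of $F$ change no step of $q'$.

**Passing to the next level.** In its own unpinched zone, a run takes steps of length $m_F$. Call the residue of its cuts modulo $m_F$ its *phase*.

Let $F$ have depth $d\ge1$, and let $F^+$ be the family of depth $d-1$ containing it. From level $d$ onward, all unpinched gaps are multiples of $U_d$, as is $\rho_F$. A group error that exceeds $\rho_F$ therefore exceeds it by at least $U_d/n$. By (5), all probes of $F$ have the same function $\operatorname{next}$ on this part of the unpinched ramp.

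Thus the phase on leaving the zone of $F$ determines the phase on entering the zone of $F^+$, through a single map

$$\Psi_F:\mathbb Z/m_F\longrightarrow\mathbb Z/m_{F^+}.$$

To describe it, take the cut $z_0$ lying $15\sigma_d$ before the end of the zone of $F$. Let $u$ be the number of steps needed to enter the zone of $F^+$ from $z_0$. On $[z_0,z_0+m_F]$, the map is represented by $z\mapsto\operatorname{next}^u(z)$. This function is nondecreasing. Its total increase is $m_{F^+}$, because $z_0+m_F=\operatorname{next}(z_0)$.

We claim that, on this interval and for a constant $C_0$,

$$\operatorname{next}^u(z+1)-\operatorname{next}^u(z)\le\Lambda,\qquad \Lambda=C_0B. \tag{7}$$

Follow the runs from $z$ and $z+1$ together. Their positions always satisfy $i\le i'\le\operatorname{next}(i)$. There are three kinds of steps.

1. *Near an end of the funnel.* Only $O(1)$ steps have an end of the funnel within the next three steps of the rear run. By Lemma 2(b), the gaps involved in such a step are within constant factors of one another. By Lemma 2(a), it multiplies $i'-i$ by $O(1)$.

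2. *Elsewhere in a level.* Write $\operatorname{len}(i)=\operatorname{next}(i)-i$. The distance grows by $\operatorname{len}(i')-\operatorname{len}(i)$, which is at most $\operatorname{len}(\operatorname{next}(i))-\operatorname{len}(i)$. These increases telescope to $O(1)$ over the level.

3. *Elsewhere in the funnel.* Both positions follow $i\mapsto\lambda i+O(1)$. Over $j$ steps, a distance $\Delta$ becomes $O(\lambda^j(\Delta+1))$. The rear coordinate becomes at least $\lambda^j(\sigma_d-O(1))$ and stays at most $B\sigma_d$. Hence $\lambda^j=O(B)$.

The runs cross one funnel and parts of two levels, which proves (7). It follows that $\Psi_F$ expands cyclic distances by at most $\Lambda$. It also follows that every residue modulo $m_{F^+}$ has the form $\Psi_F(z)-\theta$ with $0\le\theta<\Lambda$.

**Choosing the delays.** For each probe, we choose its exit phase $\beta_d$ and its delay $\theta_d$ at each depth, working backward from the target.

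Let $\beta_0$ be the target. At depth zero we have $m_F=s_q$, and all later unpinched gaps lie in $[g_*,g_F]$. Every later step thus has length $s_q$, so this phase persists to the end.

For $d=1,\dots,\ell$, let $F$ be the probe's family of depth $d$. Choose $\beta_d$ and $\theta_{d-1}$ with

$$\Psi_F(\beta_d)=\beta_{d-1}+\theta_{d-1},\qquad 0\le\theta_{d-1}<\Lambda.$$

The entry phase at depth $\ell$ is determined by the unpinched run from cut $0$. Write it as $\beta_\ell+\theta_\ell$, with $0\le\theta_\ell<4M$. Each probe now needs a delay of exactly $\theta_d$ cuts in its zone of depth $d$.

Take two probes in one family of depth $d<\ell$. For $e\le d$, let $\Delta_e$ be the cyclic distance between their exit phases at depth $e$. They use the same maps at these depths, so $\Delta_{e-1}+1\le2\Lambda(\Delta_e+1)$. The targets are spread and $M\ge B^2$. For large $B$, therefore,

$$\Delta_d+1\ \ge\ \frac{MB^d}{2(2C_0B)^d}\ >\ \Lambda+3. \tag{8}$$

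**Installing the delays.** Consider a probe in its zone of depth $d$, and write $m=m_F$. Let $z$ be the first cut at least $5\sigma_d$ into the zone that is congruent to $\beta_d+\theta_d$. Pinch the cuts

$$z+m+j(2m-1),\qquad 0\le j<\theta_d.$$

They all lie more than $20\sigma_d$ before the zone's end. By Lemma 3, the run alternates steps of length $m-1$ and $m$ until it has lost $\theta_d$ cuts.

The run's cuts, their successors, and its pinches all have residues in $[\beta_d,\beta_d+\theta_d+1]$. By (8), these intervals are disjoint and nonadjacent for different members of a family. So the pinches are nonadjacent, and no probe disturbs another. Induction from depth $\ell$ down to $0$ shows that every run has its chosen phases.

**Construction time.** A run uses only $O(1)$ step lengths in an unpinched level. Binary search locates the changes, and division counts the steps between them. A funnel takes $O(\log B)$ steps, and the delays follow the explicit pattern above.

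Each evaluation of $\operatorname{next}^u$ therefore takes time $\widetilde O(1)$, and binary search finds each $\beta_d$. There are $Y^2$ probes and $O(MY^2)$ pinches, so the total time is $\widetilde O(n)$. □

## 5. Let the runs test a formula

**Encoding assignments.** Fix $\kappa\ge3$ and an integer $b\ge1$, and put

$$X=B^b,\qquad L=B^\kappa,\qquad M=4L+3.$$

Take a $\kappa$-CNF formula whose variables are divided into $b+\ell$ sets, each of size at most $\log_2B-1$. Assign distinct primes $\pi_j\in(B/2,B)$ to these sets. The low bits of a residue modulo $\pi_j$ specify an assignment to set $j$.

A pair of integers $(x,y)$ assigns set $j$ using $x\bmod\pi_j$ if $j\le b$, and using $(x+y)\bmod\pi_j$ otherwise. By the Chinese remainder theorem, every assignment arises from some $0\le x<X$ and some odd $y\in[Y,3Y)$.

A clause meets at most $\kappa$ sets. Give it an index $i\in\{1,\dots,L\}$ such that, for each set $j$ it meets,

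$$i\equiv0\pmod{\pi_j}\ \text{ if }j\le b,\qquad i\equiv1\pmod{\pi_j}\ \text{ if }j>b.$$

The residues of $x+iy$ then give the values of the clause's variables. Define $T_i(z)=1$ if the residues of $z$ satisfy every clause of index $i$, and $T_i(z)=0$ otherwise. Thus

$$(x,y)\text{ satisfies the formula}\iff T_i(x+iy)=1\ \text{ for all }1\le i\le L. \tag{9}$$

**The test stretch.** Put $Z=X+3(L+1)Y+1$ and $E=M(Z+2)$. Build a chain from three parts: a ramp, a stretch of gaps $g_*$, and a second ramp with its gaps reversed. Number the cuts of the middle stretch $0,\dots,E$.

We make one such chain for each integer shift $0\le c<3(L+1)$. For every $0\le z\le Z$, pinch the following cuts with strength $J^3U_0$:

$$Mz+3\ \text{ always},\qquad Mz+4i+1\ \text{ for each }1\le i\le L\text{ with }T_i(z+cY)=0.$$

These cuts are nonadjacent. Condition (4) holds for every probe, with $m=s_q$ and $g=g_*$. A full step increases the residue modulo $M$ by four, and $4(L+1)=M+1$.

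Use Theorem 4 to steer the run of $q=(x,y)$ to the cut $Mx+1$. Its preceding cut lies before the test stretch, since $Mx+1<s_q$. Compare this run with a *reference run* that starts at $Mx+2$ and uses the same tolerance. Divide their steps into rounds of $L+1$, and put

$$z_j=x+j\big((L+1)y+1\big).$$

Suppose the runs begin round $j$ at $Mz_j+1$ and $Mz_j+2$, and that $z_{j+1}\le Z$. Until it is delayed, step $i\le L$ of the probe aims at $M(z_j+iy)+4i+1$. It therefore tests whether $T_i(z_j+cY+iy)=1$. Lemma 3 gives these residues modulo $M$:

| Run | Start | After step $i\le L$ | After step $L+1$ |
|---|---|---|---|
| Reference | $2$ | $4i+2$ | $2$, delayed from $3$ |
| Probe passing every test | $1$ | $4i+1$ | $2$ |
| Probe failing a test | $1$ | $4i+1$ before its first failure, then $4i$ | $1$ |

Each delayed step starts at an unpinched cut whose successor is unpinched, as the lemma requires.

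If all tests in the round pass, the runs merge and stay together. Otherwise they begin the next round one cut apart. Once $z_{j+1}>Z$, the reference run is never delayed again, so no later merger is possible.

By (9), a merger yields a satisfying assignment. Conversely, let $(x^*,y)$ satisfy the formula, with $0\le x^*<X$. Division with remainder gives

$$x^*=x+cY+j\big((L+1)y+1\big),\qquad 0\le x<Y,\quad 0\le c<3(L+1).$$

Here $z_{j+1}\le Z$, so the probe $(x,y)$ merges in chain $c$.

**Reading a merger from the curve.** Let $e_q$ be the first cut of the reference run at or beyond $E$. That run is delayed

$$\left\lfloor\frac{Z-x}{(L+1)y+1}\right\rfloor$$

times, whatever the formula is. For fixed $y$, this number varies by at most one with $x$. The residues of the cuts $e_q$ are therefore spread. Apply Theorem 4 to the second ramp, so that the greedy run from the *right* end, with tolerance $\rho_q$, visits $e_q$.

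Let $r_q$ be the sum of three step counts:

- the run from the left end to $Mx+1$;
- the reference run from $Mx+2$ to $e_q$;
- the run from the right end to $e_q$.

If the probe merges, the forward and backward runs meet at $e_q$, giving $r_q$ groups. Otherwise, after the first two counts, the forward run is strictly before $e_q$. The third count then cannot finish the chain, because that many groups reach back from the right end only to $e_q$. By (1),

$$\text{the formula is satisfiable}\iff\varepsilon(r_q)\le\rho_q\ \text{ for some probe in some chain}. \tag{10}$$

There are $O(B^\kappa)$ chains. Each has length $O(M^2Y^2+MX)$, and

$$r_q=O(M^2Y^2+X/Y).$$

Their costs are bounded by a fixed power of $B$, and each table value takes time polynomial in $\log B$. A chain and all its numbers $r_q$ can thus be computed in time nearly linear in its length.

**Completing the proof of Theorem 1(b).** Suppose the faster algorithm exists. Decrease $\delta$ if necessary so that $\omega-\delta>1$. Given $\kappa\ge3$, choose an integer $u\ge(18\kappa+4)/\delta$ and set

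$$\ell=\lfloor\alpha u/2\rfloor,\qquad b=\lfloor u\min\{1,3\alpha/2\}\rfloor.$$

Then $\omega u-2\le b+\ell\le3u/2$ and $b-\ell\le\alpha u+1$. For a formula on $\nu$ variables, take $B=2^{\lceil\nu/(b+\ell)\rceil+1}$.

Each chain has length $O(B^{u+2\kappa})$, and $r_q=O(B^{\alpha u+2\kappa})$. Pad it to length $h=B^{u+5\kappa}$ with copies of one cost that exceeds all the others by more than $2\max_q\rho_q$. This adds exactly one group at each tolerance $\rho_q$.

Since $\alpha>1/2$, we have $r_q+1\le h^\alpha$ for large $B$. The assumed algorithm therefore decides (10), in total time

$$O\big(B^{(\omega-\delta)u+9\kappa}\big)\le O\big(B^{\,b+\ell-\delta u/2}\big)\le O\big(2^{(1-\delta/3)\nu}\big).$$

The saving $\delta/3$ does not depend on $\kappa$, which contradicts SETH. □

**Completing the proof of Theorem 1(c).** Take $\kappa=3$ and $b=2\ell$, and leave the test stretch unpinched. Now let $e_q$ be the first cut of the probe's own run at or beyond $E$. Steer the right-hand run to it. The two runs meet, using some number $r_q$ of groups.

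Choose one group used by $q$ between $Mx+1$ and $e_q$, and raise its oracle value to $\rho_q+1$. Monotonicity survives, since every group properly containing it has error at least $a(s_q+1)g_*$. The run falls one cut behind and does not recover before $e_q$. Thus $\varepsilon(r_q)$ rises above $\rho_q$.

Different probes use different groups: the length determines $y$, and the starting cut then determines $x$. So there are $\Omega(XY)=\Omega(B^{3\ell})$ single oracle values whose alteration changes the curve. On the unaltered input, a correct algorithm must read each with probability at least $1/3$. Since $h=O(B^{2\ell+6})$, a large enough $\ell$ gives the bound. □

## 6. Share storage along a route

The certificate of [1, Corollary 3] adds the error bounds of the shortcuts on a route. Consider a fixed route whose chains have $h$ edges in total. With $D=A$ and room for $K$ groups, the best certificate is

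$$\min\Big\{\sum_e\varepsilon_e(r_e):\ r_e\ge1,\ \sum_e r_e\le K\Big\}. \tag{11}$$

**Corollary 5 (Best certificate for a budget).** *For one shortcut, (11) can be computed in time $\widetilde O(h)$. For two shortcuts, it can be computed in time $\widetilde O(h^{3/2})$. Under SETH, for every $\delta>0$, even deciding whether the two-shortcut optimum is at most a given number is impossible in time $\widetilde O(h^{3/2-\delta})$.*

> Under SETH, dividing storage optimally between two shortcuts has the same exponent as computing both complete curves.

**Proof.** For one shortcut, use binary search with the greedy scan. For two, compute both curves and try every division of the budget.

For the lower bound, take an unpadded chain from Section 5, with $\alpha=1$, as the first shortcut. Put $t=\max_q r_q$ and

$$\xi(r)=\max\{\rho_q:r_q\ge r\}\quad(1\le r\le t),\qquad C=\xi(1).$$

Both $\xi$ and $\varepsilon_1$ are nonincreasing. Hence some probe has $\varepsilon_1(r_q)\le\rho_q$ exactly when some $r\le t$ has $\varepsilon_1(r)\le\xi(r)$.

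The second chain consists of $t$ pairs of costs, with successive pairs separated by gaps greater than $2C$. Give pair $r$ the internal gap $2(C-\xi(r))$, so that its error is $C-\xi(r)$. Any group meeting two pairs has error greater than $C$.

With $2t-r$ groups, where $1\le r\le t$, the best choice keeps the first $r$ pairs whole and splits the others. Therefore

$$\varepsilon_2(2t-r)=C-\xi(r).$$

Fewer than $t$ groups give error greater than $C$. With $K=2t$, the optimum in (11) is thus at most $C$ exactly when $\varepsilon_1(r)\le\xi(r)$ for some $r\le t$. The total length has grown by only a constant factor, so the time calculation for Theorem 1(b) applies. □

All the lower bounds concern exact answers and consecutive groups. The hard costs have $O(\log h)$ bits, with a constant depending on the clause width and on $\delta$.

**Related work.** The summaries, their error formula, the greedy rule, and the route certificate are due to Landers [1]. For a single $r$, Frederickson [4] solves unweighted $r$-center on a sorted line, and on trees, in linear time. For summed squared error, Grønlund et al. [5] ask whether the whole curve can be found in nearly linear time, and Chi and Lian [6] obtain $O(h\log h)$ time for one value. That objective is not treated here.

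The combination of short links and direct long steps in Theorem 1(a) is a known contest technique for batches of range tolerances [7]. Encoding assignments by prime residues goes back to Stockmeyer and Meyer [8]. The two lanes that remember a passed test resemble the OR gadgets in Bringmann's Fréchet lower bound [9]. The steering theorem and the lower bounds are the contributions of this paper. We know of no earlier polynomially superlinear lower bound for either maximum-error curve.

[1] J. R. Landers. Compact Road Shortcuts with Guaranteed Error. November 2026.

[2] R. Impagliazzo and R. Paturi. On the Complexity of k-SAT. *J. Comput. Syst. Sci.* 62(2), 2001.

[3] D. D. Sleator and R. E. Tarjan. A Data Structure for Dynamic Trees. *J. Comput. Syst. Sci.* 26(3), 1983.

[4] G. N. Frederickson. Parametric Search and Locating Supply Centers in Trees. WADS, 1991.

[5] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, and M. Song. Fast Exact k-Means, k-Medians and Bregman Divergence Clustering in 1D. arXiv:1701.07204.

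[6] S. Chi and J. Lian. A Deterministic $O(n\log n)$ Algorithm for Fixed-Link Shortest Paths in Concave Monge Graphs. arXiv:2611.37194.

[7] Codeforces problem 1039E, Summer Oenothera Exhibition, and its published solutions, 2018.

[8] L. J. Stockmeyer and A. R. Meyer. Word Problems Requiring Exponential Time. STOC, 1973.

[9] K. Bringmann. Why Walking the Dog Takes Time: Fréchet Distance Has No Strongly Subquadratic Algorithms Unless SETH Fails. FOCS, 2014.
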